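\documentclass[12pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\Chk}{\mathsf{Check}}
\newcommand{\Marg}{\mathsf{Marg}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Bad}{Bad}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}

\title{On the Existence of a Most Expressive Tractable Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

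\begin{document}

\maketitle

\begin{abstract}
A tractable probabilistic model computes exact marginals in polynomial time, provided that an efficiently checkable condition holds. For Sum Product Networks this condition is decomposability and completeness, and it is known to exclude some distributions whose marginals are easy. Richer models have since been proposed, which raises the question of whether any model can be the last one needed.

We answer this question by showing that tractable models correspond to propositional proof systems, where checking may be randomized on both sides. Without any unproven assumption, we prove that some model efficiently captures every tractable distribution if and only if $\coNP\subseteq\MA$, and that some model efficiently simulates all other models if and only if an optimal proof system exists. We then show that approximation offers no way around the first obstacle. Under the standard Short Integer Solution assumption, and unless the polynomial hierarchy collapses, there is one family of distributions over binary variables, with exact polynomial-time marginals, which no model can efficiently approximate within any fixed total variation distance below $1$. These results place no restriction on a model's architecture or on how it performs inference.
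\end{abstract}

\section{Introduction}

A probabilistic model is tractable if the probability of any partial assignment to its variables can be computed in time polynomial in its size. Sum Product Networks (SPNs) \citep{poon} are a prominent example. Others are hidden Markov models, determinantal point processes, and sums of squared circuits \citep{loconte}. In each case a simple test guarantees that the inference algorithm really returns the marginals of a distribution. For SPNs the test consists of the decomposability and completeness (``D\&C'') conditions. Such a guarantee is what allows a learning algorithm to search a model class and trust whatever it finds.

\citet{mm} studied what this guarantee costs. They proved that the uniform distribution over spanning trees, whose marginals are determinants, has no polynomial-size D\&C SPN. They took this as a sign that some other model might be equally tractable and more expressive, and they also asked how much validity can be established by efficiently testable criteria. Later work followed this lead. Probabilistic generating circuits \citep{zhang} capture spanning trees. \citet{broadrick} then gave a tractable function which escapes all small arithmetic circuits for multilinear polynomials, unless $\mathrm{FP}=\#\mathrm{P}$. Their function is the indicator of an affine subspace, so it can be absorbed in turn by a model which performs Gaussian elimination.

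Each of these separations exploits a particular feature of the model at hand, and so each leaves room for a successor. The underlying question is whether the process can end. Is there a model, of any design, which efficiently captures every tractable distribution? Failing that, is there one which is at least as efficient as every other model? And does the answer change if a rough approximation is good enough?

In this work we characterize when such models exist. The search for more expressive tractable models turns out to be equivalent to the search for stronger proof systems in the sense of \citet{cook}. The main step is to construct, from an unsatisfiable formula, a tractable distribution such that \emph{every} checked representation of it, in any formalism, is a refutation of the formula. Our lower bounds are conditional, and the equivalences show that they have to be: ruling out a universal model would prove $\mathrm{NP}\ne\coNP$.

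In Section \ref{sec:defs} we give a general definition of a tractable model and relate it to earlier work.

In Section \ref{sec:proofsys} we translate between models and proof systems. We deduce that a model capturing all tractable distributions exists exactly when $\coNP\subseteq\MA$ (Theorem \ref{thm:universal}). This inclusion would collapse the polynomial hierarchy \citep{bhz}.

In Section \ref{sec:hierarchy} we show that a most expressive model exists exactly when an optimal proof system does (Theorem \ref{thm:optimal}). Otherwise every model is strictly surpassed by another.

Finally, in Section \ref{sec:approx} we extend the first equivalence to every fixed total variation error below $1$. For four-valued variables this needs only a one-way function (Theorem \ref{thm:four}). For binary variables we use a more involved construction and a standard lattice assumption (Theorem \ref{thm:binary}).

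\section{Definitions and Notation}
\label{sec:defs}

\subsection{Tractable distributions}

Variables are binary unless stated otherwise. A \emph{partial assignment} is a string $\rho\in\{0,1,*\}^n$. For a real function $p$ on $\{0,1\}^n$, the \emph{marginal} $p(\rho)$ is the sum of $p(x)$ over those $x$ which agree with $\rho$ wherever $\rho_i\neq *$. The \emph{overlap} of two distributions is
\[
\omega(D,p)=\sum_x\min(D(x),p(x))=1-\TV(D,p),
\]
where $\TV$ is total variation distance. Logarithms are to base $2$.

\begin{definition}[Tractable family]
A set $\mathcal D$ of distributions is a \emph{tractable family} if, for some polynomial $s$, each member $D$ on $n$ variables has a Boolean circuit of size at most $s(n)$ which maps $\rho$ to the rational number $D(\rho)$.
\end{definition}

In all of our examples, a single polynomial-time algorithm computes the marginals from a short list of parameters specifying $D$.

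\subsection{Models}

\begin{definition}[Model]
A \emph{model} is a pair of polynomial-time algorithms: a deterministic algorithm $\Marg$ and a possibly randomized algorithm $\Chk$. A \emph{description} is a string $R$ which specifies, in unary, a number $n$ of variables. Its \emph{size} is its length $|R|$. It is \emph{valid} if there is a distribution $p_R$ on $\{0,1\}^n$ with $\Marg(R,\rho)=p_R(\rho)$ for all $\rho$.

We require that $\Chk$ accept each invalid description with probability at most $1/3$. A description is \emph{admissible} if $\Chk$ accepts it with probability at least $2/3$.
\end{definition}

Admissible descriptions are therefore valid. The checker may reject valid descriptions, just as the D\&C conditions reject some valid SPNs. A description may also contain a certificate whose only purpose is to help the checker.

\begin{definition}[Expressive efficiency]
A model $M$ \emph{approximates} a family $\mathcal D$ within $\varepsilon(n)$ if, for some polynomial $s$, each $D\in\mathcal D$ on $n$ variables has an admissible description $R$ with $|R|\le s(n)$ and $\TV(D,p_R)\le\varepsilon(n)$. If $\varepsilon=0$ we say that $M$ \emph{captures} $\mathcal D$.

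$M$ \emph{simulates} a model $M'$ within $\varepsilon(n)$ if, for some polynomial $s$, each admissible description $R'$ of $M'$ on $n$ variables has an admissible description $R$ in $M$ with $|R|\le s(|R'|)$ and $\TV(p_{R'},p_R)\le\varepsilon(n)$. If no error is mentioned, it is $0$.
\end{definition}

\subsection{Refutation systems}

A \emph{refutation system} is a randomized polynomial-time algorithm $V(\varphi,\pi)$, where $\varphi$ is a CNF formula. If $\varphi$ is satisfiable, $V$ must accept each $\pi$ with probability at most $1/3$. A \emph{refutation} of $\varphi$ is a string $\pi$ accepted with probability at least $2/3$. We always allow a full truth table as a refutation, so every unsatisfiable formula has one.

A system is \emph{polynomially bounded} if every unsatisfiable $\varphi$ has a refutation of length $\poly(|\varphi|)$. By the definition of the class $\MA$, such a system exists if and only if $\coNP\subseteq\MA$. A system $V$ \emph{simulates} $V'$ if, whenever $\varphi$ has a $V'$-refutation $\pi$, it has a $V$-refutation of length $\poly(|\varphi|+|\pi|)$. A system is \emph{optimal} if it simulates every system.

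For deterministic $V$ these are the notions of \citet{cook} and \citet{kp}. Randomized verification is familiar from algebraic proof systems \citep{gp}. Under the usual derandomization hypothesis $\mathrm{prBPP}=\mathrm{prP}$, every system is simulated by a deterministic one. The two existence questions above then become the classical ones: whether $\mathrm{NP}=\coNP$, and whether there is an optimal propositional proof system.

\subsection{Relationship to previous work}

D\&C SPNs with rational parameters form a model in our sense. So do the other examples in the first paragraph of this paper, and so does any architecture with polynomial-time marginals which is valid for all settings of its parameters. We measure size in bits. For D\&C SPNs this loses little, since rounding normalized real weights to polynomially many bits changes the distribution by an exponentially small amount.

Several authors have shown that validity is hard to check for a \emph{given} representation. This holds for SPNs with negative weights \citep{mm}, for generating circuits \citep{harviainen}, and for succinctly encoded conditional distributions \citep{emerson}. Such results do not limit expressive efficiency, because the same distribution may have another representation which is easy to check. For example, the network in the reduction of Martens and Medabalimi computes the zero function whenever it is valid.

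\citet{leland} show that it is NP-hard to construct a tractable approximation to a given general distribution. Our targets already have tractable marginals, and our bounds concern the existence of a small description, however it is found. \citet{capelli} builds proof systems from particular knowledge compilation languages by adding certificates to their circuits. Our translation only queries marginals, which is why it applies to every model.

\section{Tractable Models as Proof Systems}
\label{sec:proofsys}

\subsection{From proof systems to models}

A circuit $\Gamma$ computes the marginals of a distribution exactly when its outputs are non-negative rationals, $\Gamma(*^n)=1$, and
\[
\Gamma(\rho)=\Gamma(\rho^{i\leftarrow0})+\Gamma(\rho^{i\leftarrow1})\qquad\text{whenever }\rho_i=*.
\]
We can construct in polynomial time a CNF formula $\Bad(\Gamma)$ which is satisfiable exactly when one of these conditions fails.

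Given a refutation system $V$, define a model $M_V$ with descriptions $(1^n,\Gamma,\pi)$. It computes marginals by evaluating $\Gamma$, and its checker runs $V(\Bad(\Gamma),\pi)$.

\subsection{From models to proof systems}

The reverse translation is less direct. Given a formula $\varphi$ in variables $w\in\{0,1\}^k$, consider
\begin{equation}
\label{eqn:g}
g(w)=(\text{number of clauses of $\varphi$ falsified by $w$})-\tfrac12 .
\end{equation}
This function always has easy marginals, and it is non-negative exactly when $\varphi$ is unsatisfiable. So an admissible description of a distribution proportional to $g$ would refute $\varphi$, if only we could verify the proportionality. The difficulty is that a dishonest description may differ from $g$ at very few points, with errors that cancel in the marginals we inspect.

To prevent this cancellation we append polynomially many parities of $w$ as extra variables. Marginals then become sums of $g$ over affine subspaces, which are still easy to compute. (Parity variables are used for a different purpose by \citet{broadrick}.) If the parities form a small-bias set \citep{naor,aghp}, a random marginal query isolates a single large error with constant probability, in the manner of \citet{vv}. The following lemma records the outcome.

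\begin{lemma}
\label{lem:test}
Fix $\gamma>0$. To each CNF formula $\varphi$ we can assign a function $D_\varphi$ on $\{0,1\}^n$, with $|\varphi|\le n\le\poly(|\varphi|)$, whose marginals are computable from $\varphi$ in polynomial time. There is also a randomized polynomial-time test, given $\varphi$ and query access to the marginals of a distribution $p$ on $\{0,1\}^n$, such that:
\begin{enumerate}
\item If $\varphi$ is unsatisfiable then $D_\varphi$ is a distribution, and the test always accepts when $\TV(D_\varphi,p)\le2^{-n^\gamma}$.
\item If $\varphi$ is satisfiable then the test rejects every $p$ with probability at least $9/10$.
\end{enumerate}
\end{lemma}

Given a model $M$, define $V_M(\varphi,R)$ to accept if $R$ has the right number of variables, $\Chk$ accepts $R$, and the test accepts when its queries are answered by $\Marg(R,\cdot)$. Suppose that $\varphi$ is satisfiable. An invalid $R$ is rejected by the checker with probability at least $2/3$, and a valid $R$ is rejected by the test with probability at least $9/10$. This proves the following.

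\begin{proposition}
\label{prop:VM}
$V_M$ is a refutation system. If $\varphi$ is unsatisfiable, every admissible $R$ with $\TV(D_\varphi,p_R)\le2^{-n^\gamma}$ is a $V_M$-refutation of $\varphi$.
\end{proposition}

\subsection{Universal models}

Combining the two translations gives our first main result.

\begin{theorem}
\label{thm:universal}
For every $\gamma>0$ the following are equivalent:
\begin{enumerate}
\item Some model captures every tractable family.
\item Some model approximates the tractable family $\{D_\varphi:\varphi\text{ unsatisfiable}\}$ within $2^{-n^\gamma}$.
\item $\coNP\subseteq\MA$.
\end{enumerate}
\end{theorem}

So unless the polynomial hierarchy collapses, this one family is out of reach for all models. Since the description itself serves as the refutation, stronger hardness assumptions about refuting formulas give correspondingly stronger size bounds.

\section{A Hierarchy of Tractable Models}
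\label{sec:hierarchy}

Theorem \ref{thm:universal} leaves open a more modest hope. A model might miss some tractable distributions and still be the best available, because every other model misses them too. This possibility also has an exact counterpart in proof complexity.

\begin{theorem}
\label{thm:optimal}
For every $\gamma>0$ the following are equivalent:
\begin{enumerate}
\item Some model simulates every model.
\item Some model simulates every model within $2^{-n^\gamma}$.
\item There is an optimal refutation system.
\end{enumerate}
\end{theorem}

Any two models can be combined into one by adding a bit to their descriptions. Hence we obtain the following.

\begin{corollary}
If there is no optimal refutation system, then for every model $M$ and every $\gamma>0$ there is a model $M'$ which simulates $M$, but which $M$ does not simulate within $2^{-n^\gamma}$.
\end{corollary}

The separating distributions can be made as explicit as the spanning tree distribution. Suppose that $\mathrm{prBPP}=\mathrm{prP}$ and that there is no optimal system. By the work of \citet{kp}, every system then lacks polynomial-size refutations for some polynomial-time constructible sequence of unsatisfiable formulas $\varphi_1,\varphi_2,\dots$ with $|\varphi_i|\ge i$. Apply this to $V_M$. By Proposition \ref{prop:VM}, $M$ does not capture the sequence $D_{\varphi_i}$, although one polynomial-time algorithm computes its marginals from $1^i$ and $\rho$ alone. Such a sequence has to depend on $M$, since its algorithm could be added to any model.

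\section{Separations for Approximate Modeling}
\label{sec:approx}

The test of Lemma \ref{lem:test} looks for exponentially small discrepancies, so it says nothing about models which only fit their target roughly. For these we use a different principle. We build a distribution which is tractable if $\varphi$ is unsatisfiable. If $\varphi$ is satisfiable, a satisfying assignment identifies a set $I$ of variables such that completing a typical observation $x_I$ is cryptographically hard. In that case no tractable approximation exists at all, and so exhibiting one refutes $\varphi$.

The next lemma shows that even a poor approximation can be used to complete observations.

\begin{lemma}
\label{lem:resample}
Let $D$ and $p$ be distributions, $I$ a set of variables, and $G$ a set of outcomes with $D(G)\ge1-\beta$, where $\beta\le\omega(D,p)$. Draw $x$ from $D$, and then draw $x'$ from $p$ conditioned on $x'_I=x_I$, failing if this condition has probability $0$. Then $x$ and $x'$ both lie in $G$ with probability at least $(\omega(D,p)-\beta)^2$.
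\end{lemma}

\subsection{Four-valued variables}

We first let each variable take values in $\{0,1\}^2$. A partial assignment fixes a variable or leaves it free. All of our definitions, and the construction of $M_V$, carry over. A \emph{one-way function} will mean a length-preserving polynomial-time function $f$ such that every polynomial-size circuit family inverts $f(r)$, for uniform $r\in\{0,1\}^\lambda$, with probability tending to $0$.

\begin{theorem}
\label{thm:four}
Fix $0\le\varepsilon<1$, and consider models over four-valued variables.
\begin{enumerate}
\item Suppose a one-way function exists. Then some model approximates every tractable family within $\varepsilon$ if and only if $\coNP\subseteq\MA$.
\item Suppose it is also secure against circuits of size $\lambda^{\log\lambda}$. Then some model simulates every model within $\varepsilon$ if and only if there is an optimal refutation system.
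\end{enumerate}
\end{theorem}

The proof uses secret sharing for formulas \citep{benaloh}. The first bits of the variables hold shares of $r$, and the second bits hold shares of $f(r)$. Learning anything from the latter requires choosing a literal from each clause, and choosing two complementary literals reveals $r$. The idea that a set of observed shares can encode an NP witness goes back to Rudich \citep[see][]{kny}.

\subsection{Main result for binary variables}

That construction depends on two bits being revealed together, and this cannot be imitated directly with binary variables. Indeed, any two non-zero functions on $\{0,1\}^n$ have a common $\rho$ at which both marginals are non-zero. (For each function, at most one of the three choices for $\rho_1$ yields the zero function, so we may induct on $n$.) Hence no binary encoding of a pair of bits can hide the second completely until the first is determined. Nevertheless, the first conclusion of Theorem \ref{thm:four} holds for binary variables under a more structured assumption.

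\begin{assumption}[Short Integer Solution]
\label{ass:sis}
Let $J=J(\kappa)$ and $q=q(\kappa)$ be polynomially bounded, with $q\ge(\kappa J)^2$ a power of two. Given a uniform matrix $A\in\Z_q^{\kappa\times J}$, every polynomial-size circuit family finds a non-zero $w\in\{-1,0,1\}^J$ with $Aw=0$ with probability tending to $0$ as $\kappa\to\infty$.
\end{assumption}

This is the basic assumption of lattice cryptography. It follows from the worst-case hardness, for circuits, of approximating the shortest independent vectors problem within polynomial factors \citep{ajtai,mr}.

\begin{theorem}
\label{thm:binary}
There is a tractable family $\mathcal D$ over binary variables, each member of which is uniform on its support, with the following property. Under Assumption \ref{ass:sis}, for every fixed $0\le\varepsilon<1$, some model approximates $\mathcal D$ within $\varepsilon$ if and only if $\coNP\subseteq\MA$.
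\end{theorem}

We start from the hardness of the nearest codeword problem. An \emph{instance} consists of a linear code $\Code\subseteq\F_2^m$, a non-zero linear map $a:\Code\to\F_2$, and an integer $d\ge1$. For a constant $\alpha$, put $K=\lfloor m^\alpha\rfloor$. The instance is \emph{close} if some $v\in\Code$ with $a(v)=1$ has Hamming weight at most $d$. It is \emph{far} if every such $v$ has weight greater than $Kd$.

\begin{theorem}[{\citealp[Chapter 7, Corollary 15]{openai}; see \citealp{gao}}]
\label{thm:ncp}
For some rational $0<\alpha\le1$, a deterministic polynomial-time reduction maps satisfiable formulas to close instances and unsatisfiable formulas to far instances.
\end{theorem}

The cited result has $\alpha=1/200$ and concerns the distance from a target vector to a code. To obtain our form, adjoin the target to the code and let $a$ be its coefficient. By appending zero coordinates and halving $\alpha$, we may take $m$ to be a power of two. We may also assume that $Kd\le m$, since otherwise the instance cannot be far, and that $m$ is large, since small instances can be solved directly.

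\subsection{Constructing the distribution}

The distribution will contain many independent random codewords, called \emph{cells}. A decision tree reads $a$ from a few of them to form a secret $r$. A hash of $r$ is published, masked by single bits taken from the other cells. To hide the value of $a$ in a cell, an observer must leave the support of some $v$ with $a(v)=1$ unobserved. In a far instance this hides so many bits that the mask soon becomes exactly uniform, and the hash drops out of the calculation. In a close instance one can hide $r$ while hardly ever hiding a bit of the mask.

Put $\delta=Kd/m$. Let $\kappa$ and $u$ be the least powers of two which are at least $m^{\alpha/4}$ and $8\log m$ respectively, and set
\[
q=2^u,\qquad L=\kappa u,\qquad \lambda=2L,\qquad B=\lceil L^2/\delta\rceil+1 .
\]
Let $W$ be the least power of two with $W\ge16B$, and let $J=\lambda+\lambda WmL$. All of these are polynomially bounded in $m$. We have $L=O(m^{\alpha/4}\log m)$, $W=O(L^2/\delta)$ and $J=O(L^4m^2)$. So for large $m$,
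\begin{equation}
\label{eqn:params}
q\ge m^8\ge(\kappa J)^2,\qquad\qquad \beta:=\frac{\lambda Wd}{m}=O(L^3/K)=o(1).
\end{equation}

There are $\lambda$ \emph{layers} of $W$ cells each. The $m$ \emph{positions} of a cell are indexed by strings in $\{0,1\}^{\log m}$. A \emph{slot} is one of the $L$ pairs $(i,b)$ with $1\le i\le\kappa$ and $0\le b<u$. An \emph{instruction} consists of an \emph{address} in $[W]$, together with a position and a slot for each $c\in[W]$. A \emph{table} $H$ assigns an instruction to each binary string of length less than $\lambda$.

Given an instance and a table, we define the distribution $D_H$ of $x=(s,A,z,y)$ by the following procedure.
\begin{enumerate}
\item Independently and uniformly choose a shift $s\in\{0,1\}^{\log m}$, a matrix $A\in\Z_q^{\kappa\times J}$, and a codeword $z_{j,c}\in\Code$ for each cell $(j,c)\in[\lambda]\times[W]$.
\item For $j=1,\dots,\lambda$, look up the instruction $H(r_1\cdots r_{j-1})$. If its address is $c^*$, \emph{read} that cell by setting $r_j=a(z_{j,c^*})$. For every $c\neq c^*$, record the \emph{probe} $(j,c,t,(i,b))$, where $t$ and $(i,b)$ are the position and slot which the instruction assigns to $c$.
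\item Let $\psi(r)\in\{0,1\}^J$ consist of $r$ followed by the indicator vector of the set of recorded probes. This set depends only on $r$. With $e_i$ denoting the $i$-th unit vector of $\Z_q^\kappa$, put
\begin{equation}
\label{eqn:y}
y=A\psi(r)+\sum_{\text{probes }(j,c,t,(i,b))} z_{j,c}[t\oplus s]\,2^b e_i \pmod q .
\end{equation}
\end{enumerate}
The variables of $D_H$ are the $n=\poly(m)$ bits of $(s,A,z,y)$. Since $y$ is a function of the other variables, $D_H$ is uniform on its support.

An arbitrary table has exponential size, so we use tables with limited independence. Encode the inputs of $H$ as distinct elements of a binary field whose elements have $\poly(m)$ bits, enough to hold an instruction. A \emph{succinct table} is a polynomial of degree less than $4n\lambda$ over this field, with its values truncated to instructions. It has a description of length $\poly(m)$. Because $W$, $m$ and $L$ are powers of two, any $4n\lambda$ entries of a random succinct table are independent and uniform.

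\subsection{Far and close instances}

Our algorithm for the marginals searches through the possible prefixes of $r$, and stops extending a prefix once the mask has become uniform. We show that this search is a subcritical branching process, with a tail bound strong enough to cover all partial assignments at once. The analysis is in the spirit of sequential decoding of random tree codes \citep{wozencraft}.

\begin{lemma}
\label{lem:far}
There is an algorithm which, given an instance, a succinct table $H$ and a partial assignment $\rho$, outputs $D_H(\rho)$ exactly. For every far instance there is a succinct table for which this algorithm runs in time $\poly(m)$ on every $\rho$.
\end{lemma}

The family $\mathcal D$ of Theorem \ref{thm:binary} consists of the distributions $D_H$ for all far instances, with one such table chosen for each.

For close instances we must deal with the fact that the mask depends on the secret $r$. We use the linearity of eqn.~\ref{eqn:y} in $\psi(r)$ to absorb the mask into the uniform matrix $A$. A similar device is used for key-dependent encryption by \citet{acps}.

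\begin{lemma}
\label{lem:close}
Suppose Assumption \ref{ass:sis} holds. Fix a model and constants $\eta>0$ and $C$. For all sufficiently large $m$, every close instance, every succinct table $H$ and every valid description $R$ on $n$ variables with $|R|\le n^C$ satisfy $\omega(D_H,p_R)<\eta$.
\end{lemma}

Lemma \ref{lem:close} holds for \emph{all} succinct tables. A prover can therefore supply the table, and the verifier need not check that it was well chosen. Theorem \ref{thm:binary} follows by estimating the overlap from samples.

\section{Discussion and future directions}

The gap which Martens and Medabalimi found between tractable distributions and D\&C SPNs is present, under the assumptions above, in every model whose validity can be checked. A model can accommodate a new inference algorithm once it has a way to certify that algorithm's answers. Our results show that choosing how to certify them is, in general, the same problem as choosing a proof system.

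Our separating distributions are artificial, and they do not show that existing models fit natural data poorly. Several questions remain:
\begin{itemize}
\item Does Theorem \ref{thm:binary} hold assuming only a one-way function?
\item Can the tables of Lemma \ref{lem:far} be constructed explicitly? This is the missing ingredient for a binary version of the second part of Theorem \ref{thm:four}.
\item Does a universal model with a deterministic checker imply $\mathrm{NP}=\coNP$, without a derandomization hypothesis?
\item Which familiar proof systems correspond to models such as determinantal point processes or sums of squared circuits?
\end{itemize}

\newpage
\appendix

\section{Proofs for Section \ref{sec:proofsys}}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Put $k=|\varphi|$. Adding unused variables if necessary, regard $\varphi$ as a formula in $k$ variables with at most $k$ clauses.

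\emph{The parities.} Let $\F$ be the smallest binary field with at least $k(k+4)$ elements, and let $\Tr:\F\to\F_2$ be its trace. For $\xi,\zeta\in\F$, define a linear form on $\F_2^k$ by
\[
\ell_{\xi,\zeta}(w)=\Tr\Big(\zeta\sum_{i=1}^k w_i\xi^{i-1}\Big).
\]
If $w\ne0$, the inner sum vanishes for fewer than $k$ values of $\xi$. For every other $\xi$ the trace is uniform over the choice of $\zeta$. So a random form $\ell$ from this list satisfies
\begin{equation}
\label{eqn:bias}
\Pr[\ell(w)=0]\le\frac12\Big(1+\frac1{k+4}\Big)\qquad\text{for all }w\neq0 .
\end{equation}

\emph{The function.} Put $\tau=2^{-(k+3)^2}$. Let $x(w)\in\{0,1\}^n$ list the bits of $w$, followed by all the partial sums of each form. Pad it with zeros so that $n$ is a fixed polynomial in $k$ with $n2^{-n^\gamma}\le\tau$. The map $w\mapsto x(w)$ is linear and injective. Its image is defined by at most $n$ equations, each involving at most three variables.

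With $g$ as in eqn.~\ref{eqn:g}, let $Z=\sum_wg(w)\le k2^k$. If $Z\le0$ then $\varphi$ is satisfiable; in this case set $D_\varphi=0$ and let the test reject. Otherwise set $D_\varphi(x(w))=g(w)/Z$, and let $D_\varphi$ vanish elsewhere. This is a distribution when $\varphi$ is unsatisfiable.

Both ``$x(w)$ agrees with $\rho$'' and ``$w$ falsifies a given clause'' are systems of linear equations in $w$. So $Z$ and every marginal $D_\varphi(\rho)$ can be computed by Gaussian elimination, one clause at a time.

\emph{The test.} First use marginal queries to compute, for each defining equation, its probability of being violated under $p$. Reject if these probabilities sum to more than $\tau$.

Next, for each $t\in\{1,\dots,k+3\}$, repeat the following $200$ times. Choose $t$ forms and $t$ bits independently and uniformly. Let $\rho$ set the variables holding these forms to the chosen bits, skipping the trial if some variable receives conflicting bits. Reject if $|p(\rho)-D_\varphi(\rho)|>\tau$. If no step rejects, accept.

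If $\varphi$ is unsatisfiable and $\TV(D_\varphi,p)\le2^{-n^\gamma}\le\tau/n$, then no step rejects. This proves part 1.

\emph{Soundness.} Suppose $w^*$ satisfies $\varphi$ and that $p$ passes the first step. Then $p$ puts mass at most $\tau$ outside the image of $x(\cdot)$. Define
\[
E(w)=2Z\,p(x(w))-2g(w).
\]
Since $p$ is non-negative and $g(w^*)=-1/2$, we have $E(w^*)\ge1$.

Let $\theta_j=2^{-(k+1)j}$ and $S_j=\{w:|E(w)|\ge\theta_j\}$. These sets are nested and non-empty, and have size at most $2^k$. So $|S_{j+1}|\le2|S_j|$ for some $0\le j\le k$. Choose $t$ with $6|S_{j+1}|\le2^t<12|S_{j+1}|$, and note that $t\le k+3$.

Consider a trial with this $t$, and let $Q$ be the set of $w$ satisfying its $t$ equations. For distinct $w,w'$ we have $\Pr[w\in Q]=2^{-t}$. By eqn.~\ref{eqn:bias} we also have $\Pr[w'\in Q\mid w\in Q]\le3\cdot2^{-t}$. Hence the probability that $Q\cap S_{j+1}$ is a single point, which moreover lies in $S_j$, is at least
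\[
|S_j|\,2^{-t}\big(1-3|S_{j+1}|2^{-t}\big)\ge\frac{|S_j|}{24|S_{j+1}|}\ge\frac1{48}.
\]
When this happens,
\[
\Big|\sum_{w\in Q}E(w)\Big|\ge\theta_j-2^k\theta_{j+1}=\theta_j/2\ge2^{-(k+1)^2}.
\]
Dividing by $2Z\le2^{2k}$ and allowing for the mass outside the image gives
\[
|p(\rho)-D_\varphi(\rho)|\ge2^{-(k+1)^2-2k}-\tau>\tau .
\]
So the test accepts with probability at most $(47/48)^{200}<1/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
$(1\Rightarrow2)$ The family is tractable by Lemma \ref{lem:test}.

$(2\Rightarrow3)$ If $M$ approximates the family, then $V_M$ is polynomially bounded by Proposition \ref{prop:VM}.

$(3\Rightarrow1)$ Let $V$ be polynomially bounded. If $\Gamma$ is a circuit of size $\poly(n)$ for the marginals of a distribution $D$, then $\Bad(\Gamma)$ is unsatisfiable and has a refutation $\pi$ of length $\poly(n)$. So $(1^n,\Gamma,\pi)$ is an admissible description of $D$ in $M_V$.
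\end{proof}

\section{Proofs for Section \ref{sec:hierarchy}}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
$(1\Rightarrow2)$ This is immediate.

$(2\Rightarrow3)$ Suppose $M$ simulates every model within $2^{-n^\gamma}$, and let $V'$ be any refutation system. Define a model $M'$ with descriptions $(1^n,\varphi,\pi)$, where $n$ is the number of variables of $D_\varphi$. It answers queries with the marginals of $D_\varphi$. Its checker verifies the format and runs $V'(\varphi,\pi)$. This is a model, because a well-formed description can be invalid only if $\varphi$ is satisfiable.

If $\pi$ is a $V'$-refutation of $\varphi$, then $(1^n,\varphi,\pi)$ is admissible in $M'$. So $M$ has an admissible description of size $\poly(|\varphi|+|\pi|)$ within distance $2^{-n^\gamma}$ of $D_\varphi$. By Proposition \ref{prop:VM} this is a $V_M$-refutation of $\varphi$. Hence $V_M$ is optimal.

$(3\Rightarrow1)$ Let $V$ be optimal and let $M=(\Marg,\Chk)$ be any model. From a description $R$ we can construct in polynomial time a circuit $\Gamma_R$ for $\Marg(R,\cdot)$. Define $V'(\varphi,R)$ to accept if $\varphi=\Bad(\Gamma_R)$ and $\Chk$ accepts $R$. If $\Bad(\Gamma_R)$ is satisfiable then $R$ is invalid, so $V'$ is a refutation system.

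Each admissible $R$ is a $V'$-refutation of $\Bad(\Gamma_R)$. By optimality, this formula has a $V$-refutation $\pi$ of length $\poly(|R|)$. Then $(1^n,\Gamma_R,\pi)$ is an admissible description of $p_R$ in $M_V$. Hence $M_V$ simulates $M$.
\end{proof}

\section{Proofs for Section \ref{sec:approx}}

We will use two routine procedures. First, given a valid description $R$, we can sample from $p_R$ conditioned on any partial assignment of positive probability, by fixing the remaining variables one at a time. This takes time $\poly(|R|)$ and has error at most $2^{-n}$.

Second, suppose we can efficiently sample and evaluate a distribution $D$. Then, for any constant $\eta>0$, a constant number of samples suffices to estimate
\[
\omega(D,p_R)=\mathbb E_{x\sim D}\min\big(1,p_R(x)/D(x)\big)
\]
to within $\eta/2$ with probability $0.99$. The \emph{overlap check} repeats $\Chk(R)$ and takes a majority vote to reduce its error to $0.01$. It accepts if this vote is positive and the estimate is at least $3\eta/2$. It has the following properties:
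\begin{itemize}
\item If $R$ is admissible and $\omega(D,p_R)\ge2\eta$, it accepts with probability at least $2/3$.
\item If $R$ is invalid, or is valid with $\omega(D,p_R)<\eta$, it accepts with probability at most $1/3$.
\end{itemize}
In the proofs of Theorems \ref{thm:four} and \ref{thm:binary} we fix a rational $\eta$ with $0<\eta\le(1-\varepsilon)/2$.

\begin{proof}[Proof of Lemma \ref{lem:resample}]
Let $\mu=\min(D,p)$ pointwise, so that $\mu(G)\ge\omega(D,p)-\beta$. For each value $o$ of $x_I$ with $p(o)>0$, let $G_o$ be the set of points of $G$ which agree with $o$. By the Cauchy--Schwarz inequality, the probability in question is
\[
\sum_o\frac{D(G_o)\,p(G_o)}{p(o)}\ge\sum_o\frac{\mu(G_o)^2}{p(o)}\ge\Big(\sum_o\mu(G_o)\Big)^2=\mu(G)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
The ``if'' directions are proved using $M_V$, exactly as in Theorems \ref{thm:universal} and \ref{thm:optimal}. For the converses, let $f$ be the one-way function, let $\varphi$ have at least one clause, and let $\lambda\ge|\varphi|$.

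\emph{The distribution $D_{\varphi,\lambda}$.} Choose $r\in\{0,1\}^\lambda$ uniformly, and record it in $\lambda$ variables. For each $i\in[\lambda]$ and each occurrence $o$ of a literal in $\varphi$, there is also a \emph{block} $(i,o)$ of $\lambda^2$ variables. The blocks are filled as follows, using fresh randomness for each choice.
\begin{itemize}
\item For each $i$ and each pair $o,o'$ of occurrences of complementary literals, reserve $\lambda$ first bits in each of the blocks $(i,o)$ and $(i,o')$. Fill them with two random strings whose XOR is $r$. Unreserved first bits are $0$.
\item For each $i$, choose random bits $y_{i,j}$, one for each clause $j$, whose XOR is $f(r)_i$. If $o$ is in clause $j$, the second bits of block $(i,o)$ are random subject to having parity $y_{i,j}$.
\end{itemize}
Given $r$, the outcome is uniform on an explicit affine space. So $D_{\varphi,\lambda}$ can be sampled and evaluated in polynomial time. If $f$ is replaced by a constant, the whole distribution is uniform on an affine space, and its marginals can be computed by Gaussian elimination.

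\emph{Unsatisfiable formulas.} Say that $\rho$ \emph{exposes} $i$ if each clause has an occurrence $o$ whose block $(i,o)$ is entirely fixed by $\rho$.

If $i$ is not exposed, there is a clause $j$ all of whose blocks with index $i$ contain a free variable. Flipping $y_{i,j}$, together with one free second bit in each of these blocks, changes the encoded value of $f(r)_i$ and no fixed variable. So if no index is exposed, replacing $f$ by $0$ leaves the marginal at $\rho$ unchanged.

If some index is exposed and $\varphi$ is unsatisfiable, two of the fixed blocks with that index belong to complementary literals. Then $\rho$ determines a value $r_0$ of $r$, and replacing $f$ by the constant $f(r_0)$ leaves the marginal unchanged. In both cases the marginal is computable in polynomial time.

\emph{Satisfiable formulas.} Fix a satisfying assignment, and let $I$ consist of all blocks of true literals. No two of these literals are complementary, so the distribution of $x_I$ given $r$ can be sampled from $f(r)$ alone. Each clause contains a true literal, so $x_I$ determines $f(r)$ on the support of $D_{\varphi,\lambda}$.

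Suppose $R$ is valid and $\omega(D_{\varphi,\lambda},p_R)\ge\eta$. Given $f(r)$, sample $x_I$, complete it using $p_R$, and output the string $r'$ recorded in the completion. Apply Lemma \ref{lem:resample} with $G$ equal to the support. It shows that $f(r')=f(r)$ with probability at least $\eta^2-o(1)$. With $\varphi$, $I$, $R$ and the best random choices hard-wired, this is an inverting circuit of size $\poly(|R|+\lambda)$.

\emph{Part 1.} Take $\lambda=|\varphi|$. Suppose $M$ approximates within $\varepsilon$ the resulting tractable family for unsatisfiable $\varphi$, using descriptions of size at most $\lambda^C$. The verifier takes a description of at most this size and runs the overlap check. Every unsatisfiable formula has a refutation. By the previous paragraph, only finitely many satisfiable formulas have a valid description of this size with overlap at least $\eta$. The verifier rejects those formulas outright. Hence $\coNP\subseteq\MA$.

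\emph{Part 2.} Suppose $M$ simulates every model within $\varepsilon$. Let $V$ take a pair $(1^\lambda,R)$ with $\lambda\ge\max(|\varphi|,\lambda_0)$ and $|R|\le\lambda^{\log\log\lambda}$, and run the overlap check against $D_{\varphi,\lambda}$. The inverting circuit above has size $\lambda^{O(\log\log\lambda)}$. So $V$ is a refutation system for a suitable constant $\lambda_0$.

Given any system $V'$, consider the model whose descriptions $(1^n,1^\lambda,\varphi,\pi)$ denote $D_{\varphi,\lambda}$ and are checked by running $V'(\varphi,\pi)$. Since $M$ simulates this model, there is a constant $C$ with the following property. Whenever $\pi$ is a $V'$-refutation of $\varphi$ and $\lambda\ge|\varphi|+|\pi|$, some admissible $R$ with $|R|\le\lambda^C$ has overlap at least $2\eta$ with $D_{\varphi,\lambda}$. Take $\lambda$ to be $|\varphi|+|\pi|$ plus a constant large enough that $\lambda\ge\lambda_0$ and $\log\log\lambda\ge C$. Then $(1^\lambda,R)$ is a $V$-refutation of polynomial length. Hence $V$ is optimal.
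\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:far}]
By summing over at most $m$ shifts, we may assume that $\rho$ fixes $s$. Let $X_{j,c}$ be the affine space of codewords which agree with $\rho$ in cell $(j,c)$. If one of these is empty, the marginal is $0$. Otherwise the probability that $(s,A,z)$ agrees with $\rho$ is easy to compute, and we condition on this event. The cells are then uniform on their spaces $X_{j,c}$, the free bits of $A$ are uniform, and all of these are independent. It remains to compute the probability that $y$ agrees with $\rho$.

Call a cell \emph{open} if $a$ is non-constant on $X_{j,c}$. Call a position of the cell \emph{undetermined} if that coordinate is non-constant on $X_{j,c}$. In each case the corresponding bit is uniform. A probe $(j,c,t,(i,b))$ \emph{covers} the slot $(i,b)$ if position $t\oplus s$ of its cell is undetermined.

\emph{The search tree.} A binary string $h$ of length at most $\lambda$, viewed as a prefix of $r$, determines the instructions used in the first $|h|$ layers. Call $h$ \emph{dead} if the probes in these layers cover all $L$ slots, and \emph{live} otherwise.

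The root of the search tree is the empty string. Its leaves are the nodes which are dead or have length $\lambda$. Any other node $h$ has a child $h\sigma$ for each value $\sigma$ which $a$ takes on the space of the cell in layer $|h|+1$ addressed by $H(h)$. So $h$ has two children if that cell is open, and one otherwise. Two siblings are either both live or both dead.

The events ``$r$ begins with $h$'', for the leaves $h$, partition the probability space. The event for $h$ has probability $2^{-b(h)}$, where $b(h)$ counts the ancestors of $h$ with two children. It depends only on the cells read along $h$, so conditioning on it does not affect the distribution of the other cells. We now compute the distribution of $y$ given this event.

If $h$ is dead, choose one covering probe for each slot. These probes lie in $L$ distinct cells of the first $|h|$ layers, none of which is read. Condition on $A$ and on all other cells. This fixes $r$, and eqn.~\ref{eqn:y} becomes
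\[
y=\text{constant}+\sum_{(i,b)}\xi_{i,b}\,2^be_i
\]
for independent uniform bits $\xi_{i,b}$. So $y$ is exactly uniform on $\Z_q^\kappa$.

If $|h|=\lambda$, then $r=h$, and $\psi(r)$ and all the probes are known. Each coordinate $y_i$ is a constant plus a weighted sum of independent uniform bits, namely free bits of row $i$ of $A$ and undetermined probed bits. Each cell is probed at most once, so different coordinates use independent bits. The distribution of each $y_i$ can be computed by repeated convolution over $\Z_q$, and $q=\poly(m)$.

This gives an exact algorithm whose running time is $\poly(m)$ times the size of the search tree.

\emph{The size of the tree.} Suppose now that the instance is far. If a cell is open, two elements of its space differ by some $v\in\Code$ with $a(v)=1$. So it has at least $Kd=\delta m$ undetermined positions.

Divide the tree into \emph{runs}. A run starts at the root or at a live node which has a sibling. It continues downward until it reaches a leaf or a node with two children. Call the run \emph{fertile} if it ends at a node with two live children. Each fertile run starts two new runs, and other runs start none. Every node is in a run or is a child of the last node of a run.

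Fix $\rho$, and suppose first that all entries of $H$ are independent and uniform. Explore the runs one at a time, revealing entries of $H$ as they are needed. We claim that each run is fertile with probability at most $1/8$, conditioned on all earlier runs.

Suppose the run starts at a string of length $j_0$. None of its entries has been revealed, so we may draw independent instructions for layers $j_0+1,\dots,\lambda$ in advance, to be used if the run gets that far. Let $j^*$ be the first layer such that layers $j_0+1,\dots,j^*$ together contain at least $B$ open cells. If there is none, put $j^*=\lambda+1$.

The probability that an open cell is addressed before layer $j^*$ is at most $B/W\le1/16$. Condition on any choice of addresses for which this does not happen. If $j^*=\lambda+1$, the run never branches and is not fertile. Otherwise at least $B-1$ open cells in layers $j_0+1,\dots,j^*$ are probed. Each of these probes independently covers a given slot with probability at least $\delta/L$. So the probability that some slot remains uncovered is at most
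\[
L(1-\delta/L)^{B-1}\le Le^{-L}\le1/16 .
\]
If every slot is covered, then either the run ends at a dead leaf or it ends at a node of length $j^*-1$ whose children are dead. In neither case is it fertile. This proves the claim.

If there are more than $4n$ runs, then at least $2n$ of the first $4n$ are fertile. By the claim, this has probability at most
\[
\binom{4n}{2n}8^{-2n}\le4^{-n}.
\]
Whether it happens is decided by adaptively reading at most $4n\lambda$ entries of $H$. So its probability is the same for a random succinct table. There are at most $3^n$ choices of $\rho$, and hence some succinct table gives at most $4n$ runs for all of them. For this table every search tree has $O(n\lambda)$ nodes.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:close}]
Suppose the conclusion fails for infinitely many $m$, and fix an instance, a table $H$ and a valid description $R$ for which it fails. Let $v\in\Code$ satisfy $a(v)=1$, with support $T$ of size at most $d$. Let $\bar z$ denote the bits of all cells at positions outside $T$, and let $I$ be the set of variables making up $(s,A,\bar z,y)$. We need three facts about a sample from $D_H$.

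First, $r$ is uniform and independent of $(s,A,\bar z)$. Indeed, adding $v$ to a cell preserves $\bar z$ and flips the value of $a$. So, given $(s,A,\bar z)$, the values of $a$ on the cells are independent uniform bits. Each $r_j$ is one of these bits from layer $j$, selected using earlier layers only.

Second, let $G$ be the set of points in the support of $D_H$ all of whose probes have $t\oplus s\notin T$. The probes depend only on $r$, which is independent of $s$, and there are fewer than $\lambda W$ of them. So $D_H(G)\ge1-\beta$, with $\beta=o(1)$ as in eqn.~\ref{eqn:params}.

Third, define a matrix $P=P(s,\bar z)\in\Z_q^{\kappa\times J}$ as follows. Its column for a potential probe $(j,c,t,(i,b))$ is $z_{j,c}[t\oplus s]\,2^be_i$ if $t\oplus s\notin T$. All of its other columns are zero. By eqn.~\ref{eqn:y}, every point of $G$ satisfies
\begin{equation}
\label{eqn:absorb}
y=(A+P)\,\psi(r).
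\end{equation}

We now solve the Short Integer Solution problem. Given a uniform matrix $A^*$, choose $s$ and $z$ as in the definition of $D_H$, set $A=A^*-P(s,\bar z)$, and compute $r$ and $y$. The matrix $A$ is uniform and independent of $(s,z)$, so $x=(s,A,z,y)$ has distribution $D_H$. Draw $x'$ from $p_R$ conditioned on $x'_I=x_I$. If $x'$ lies in the support of $D_H$, compute its secret $r'$ and output $\psi(r)-\psi(r')$.

By Lemma \ref{lem:resample}, both $x$ and $x'$ lie in $G$ with probability at least $(\eta-\beta)^2-o(1)$. They share $s$, $A$, $\bar z$ and $y$, so in this case eqn.~\ref{eqn:absorb} gives
\[
A^*\psi(r)=y=A^*\psi(r').
\]
The output has entries in $\{-1,0,1\}$, and is non-zero unless $r'=r$.

To bound the probability that $r'=r$, fix $(s,A,\bar z)$ and the random bits used to draw $x'$. Then $r'$ is a function of $y$, so it takes at most $2^L$ values, while $r$ is still uniform on $2^{2L}$ values. Hence $\Pr[r'=r]\le2^{-L}$.

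The procedure therefore succeeds with probability at least $\eta^2-o(1)$. Hard-wiring the instance, $T$, $H$, $R$ and the best random choices gives a circuit of size $\poly(m)=\poly(\kappa)$. We obtain such circuits for infinitely many $\kappa$, with $J$ and $q$ polynomially bounded and $q\ge(\kappa J)^2$ by eqn.~\ref{eqn:params}. This contradicts Assumption \ref{ass:sis}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
The family $\mathcal D$ is tractable by Lemma \ref{lem:far}, since $n\ge m$. If $\coNP\subseteq\MA$, then some model captures it by Theorem \ref{thm:universal}.

Conversely, suppose a model approximates $\mathcal D$ within $\varepsilon$, using descriptions of size at most $n^C$. Let $m_0$ be a threshold beyond which the conclusion of Lemma \ref{lem:close} holds for this model, $C$ and $\eta$.

Given $\varphi$, the verifier applies the reduction of Theorem \ref{thm:ncp}. If $m<m_0$ it solves the instance by exhaustive search, and if $Kd>m$ it rejects. Otherwise it expects a succinct table $H$ and a description $R$ on $n$ variables of size at most $n^C$, and runs the overlap check against $D_H$. This takes polynomial time for every succinct table, since $D_H$ is easy to sample and is uniform on a set of known size $m\,q^{\kappa J}|\Code|^{\lambda W}$.

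If $\varphi$ is unsatisfiable, the instance is far. The prover supplies the table used to define $\mathcal D$, together with an admissible description whose overlap is at least $1-\varepsilon\ge2\eta$. The verifier accepts with probability at least $2/3$.

If $\varphi$ is satisfiable, the instance is close. By Lemma \ref{lem:close}, whatever table is supplied, every permitted description is invalid or has overlap less than $\eta$. The verifier accepts with probability at most $1/3$.

This is a polynomially bounded refutation system, so $\coNP\subseteq\MA$.
\end{proof}

\end{document}
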